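# MASS POINTS AND THE WELL-POSEDNESS OF NONPARAMETRIC INSTRUMENTAL VARIABLE QUANTILE ESTIMATION

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric instrumental variable estimation of quantile structural effects is ill-posed when the regressor has a density. We show that one mass point, such as zero consumption, can remove the ill-posedness. Suppose that the instrument is boundedly complete for the regressor and the rank jointly, up to functions of the rank, and that mild density conditions hold. Then the minimum distance problem is well-posed over all measurable functions if and only if the regressor has a mass point. With an additive error independent of the instrument, the same equivalence holds over uniformly bounded functions under ordinary bounded completeness.

For a regressor with one mass point, we give a necessary and sufficient condition for a quadratic stability bound on ranks. Under a bounded-variation version of this condition and regularity conditions, a confidence set that is valid in finite samples has diameter $O_p(T^{-1/4})$ on a ball of functions with more derivatives than there are regressors. No restriction on the spectrum of the linearized operator is needed, and the rate is optimal in smooth designs. In two Gaussian designs, the optimal rate is $T^{-1/4}$ when the regressor has corner solutions and at best logarithmic when it does not.

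*Keywords and phrases:* Quantile Regression, Instrumental Variable, Ill-Posed Inverse Problems, Mass Point, Global Identification, Honest Confidence Set.

*JEL classification:* C13, C14, C26.

## 1 Introduction

Consider an outcome $Y=g(X,U)$ that increases in a scalar rank $U$, which is independent of an instrument $Z$ (Chernozhukov and Hansen (2005), Chernozhukov, Imbens and Newey (2007)). The quantile structural effect $\varphi_0=g(\cdot,\tau)$ solves $P[Y\le\varphi_0(X)\mid Z]=\tau$. Chernozhukov, Gagliardini and Scaillet (CGS, 2008; see also Gagliardini and Scaillet (2012)) prove that this equation is locally ill-posed when $X$ has a density. They regularize it and obtain rates governed by the spectrum of the linearized operator. In their Gaussian example, these rates require the Hermite coefficients of $\varphi_0$ to decay geometrically.

CGS also caution that the ill-posedness of a nonlinear equation cannot in general be read off its linearization. This leaves two questions. What exactly makes the problem ill-posed? And when can a curve with only a few derivatives be learned accurately?

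The proof in CGS adds a rapidly oscillating function of $x$ to the level $\tau$. In the limit the oscillation acts as independent noise, which the instrument cannot detect. We show that, under completeness, such noise must have the same distribution at every $x$. A function cannot oscillate at a mass point, so one mass point rules out oscillation everywhere. Mass points are common: usage of a service, hours of work and dose of a treatment are often zero.

Our results are the following.

- First, under completeness and density conditions, the problem is well-posed if and only if $X$ has a mass point. The nonseparable model needs a joint form of completeness. The separable model needs only the usual one.
- Second, for designs with one mass point, we characterize when the squared error in ranks is bounded by a multiple of the violation of the moment restriction. The condition involves neither the smoothness of $\varphi_0$ nor the decay of eigenvalues.
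- Third, under a bounded-variation form of this condition and regularity conditions, a confidence set shrinks at rate $T^{-1/4}$. Its coverage requires only the instrumental restriction and a known smoothness bound. In smooth designs no honest set shrinks faster.
- Fourth, we establish the rate in three examples. In one, a three-valued instrument affects only participation. Another is the Gaussian example of CGS with corner solutions. Without the corners, honest sets in that example shrink at best logarithmically.

Earlier work on rates includes Horowitz and Lee (2007), Chen and Pouzo (2012) and Dunker et al. (2014). These papers use source or link conditions on the linearized operator, together with restrictions on nonlinearity. The local identification results of Chen et al. (2014) are of the same kind. Here the nonlinearity is what delivers stability. Dunker et al. (2014), Centorrino, Fève and Florens (2019) and Loh (2019) show that full independence can identify a separable model from a discrete instrument. The first two treat its estimation as ill-posed. Babii (2020) builds honest sets for linear ill-posed models, and Chetverikov and Wilhelm (2017) reduce ill-posedness through monotonicity. Torgovitsky (2015), D'Haultfœuille and Février (2015) and Sunada (2026) impose a first-stage model, which our coverage does not need. Caetano (2015) uses mass points to test exogeneity. To our knowledge, the link between mass points and well-posedness is new.

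Several tools are borrowed. The oscillating sequence comes from CGS. That weak convergence to an extreme point is strong is a principle of Visintin (1984). Our sign condition resembles the Neyman–Pearson lemma and the additive sets of Fishburn et al. (1990). The rate $T^{-1/4}$ is familiar from parametric models identified at second order (Sargan (1983)). The confidence sets follow Manski (1983) and Chernozhukov, Hansen and Jansson (2009).

Section 2 characterizes well-posedness and Section 3 quantifies it. Section 4 treats estimation and inference, and Section 5 contains the examples. Regularity conditions and proofs are in the Appendices.

## 2 Well-posedness in nonseparable models

Let $X\in\mathbb R^d$ and $Z\in\mathbb R^{d_Z}$. The model is

$$Y=g(X,U),\qquad U\sim\mathcal U(0,1),\qquad U\text{ independent of }Z, \tag{1}$$

where $g$ is measurable and $g(x,\cdot)$ is continuous and strictly increasing on $(0,1)$. Fix $\tau\in(0,1)$ and put $\varphi_0=g(\cdot,\tau)$. We write $\|\cdot\|$ for $L^2$ norms under the law of the data, and $C$ for constants that may change between lines. A *mass point* is a value $x_0$ with $P[X=x_0]>0$.

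The *rank* of a candidate $\varphi$ at $x$ is the length $r_\varphi(x)$ of the interval $\{u:g(x,u)\le\varphi(x)\}$. Thus $Y\le\varphi(X)$ if and only if $U\le r_\varphi(X)$, and $\varphi(x)=g(x,r_\varphi(x))$ whenever $0<r_\varphi(x)<1$. We use two criteria:

$$Q(\varphi)=\big\|P[Y\le\varphi(X)\mid Z]-\tau\big\|^2,\qquad D(\varphi)=\sup_z\big|E[(1\{Y\le\varphi(X)\}-\tau)1\{Z\le z\}]\big|.$$

The first is that of CGS, up to a constant. The second is weaker, since $D\le Q^{1/2}$.

The model is *separable* if $g(x,u)=\varphi_0(x)+e(u)$. The residual $Y-\varphi_0(X)$ is then independent of $Z$, and we also use

$$Q_s(\varphi)=Q(\varphi)+\sup_y\operatorname{Var}\big(P[Y-\varphi(X)\le y\mid Z]\big),$$

$$D_s(\varphi)=\max\Big\{D(\varphi),\ \sup_{y,z}\big|\operatorname{Cov}(1\{Y-\varphi(X)\le y\},1\{Z\le z\})\big|\Big\}\le Q_s(\varphi)^{1/2}.$$

**Assumption 1:** *Model (1) holds, and $U$ has a density $f(u|x)$ given $X=x$. For almost every $z$, the law of $X$ given $Z=z$ is absolutely continuous with respect to the marginal law $F_X$.*

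**Assumption 2:** *We have $f(u|x)>0$ for $u\in(0,1)$. If $h$ is bounded and $E[h(X,U)\mid Z]$ is constant, then $h(X,U)$ is almost surely a function of $U$.*

**Assumption 2s:** *The model is separable and $\varphi_0$ is bounded. If $h$ is bounded and $E[h(X)\mid Z]=0$, then $h(X)=0$ almost surely.*

Assumption 2 says that the only bounded functions whose mean the instrument does not move are those dictated by the model. Sections 3 and 5 give designs that satisfy it. Assumption 2s is ordinary bounded completeness.

**Proposition 1:** *Let Assumption 1 hold.*

*(a) If Assumption 2 holds and $X$ has a mass point, then any measurable sequence with $D(\varphi_n)\to0$ satisfies $\varphi_n(X)\to\varphi_0(X)$ in probability.*

*(b) If Assumption 2s holds and $X$ has a mass point, then any uniformly bounded measurable sequence with $D_s(\varphi_n)\to0$ satisfies $\|\varphi_n-\varphi_0\|\to0$.*

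*(c) If $X$ has no mass point, then for each $0<\varepsilon<\min(\tau,1-\tau)$ there are functions with $\varphi_n(x)\in\{g(x,\tau-\varepsilon),g(x,\tau+\varepsilon)\}$ and $Q(\varphi_n)\to0$. In the separable model, $Q_s(\varphi_n)\to0$ as well.*

**Proof:** See Appendix 2.

Under either completeness assumption, a mass point is therefore necessary and sufficient for well-posedness. Part (c) is essentially Proposition 1(a) of CGS. Parts (a) and (b) need no compactness, penalty or shape restriction, and the mass may be arbitrarily small. The effect is nonlinear: a compact linear operator on an infinite-dimensional space has no bounded inverse, whether or not $X$ has a mass point.

## 3 Stability of the minimum distance problem

Call $b\in L^2(F_Z)$ a *contrast* if $E[b(Z)]=0$, and put

$$\kappa_b(x,u)=E[b(Z)\mid X=x,U=u]\,f(u|x).$$

Let $|b|_V$ be the infimum of the total variation of signed measures $\mu$ on $(-\infty,\infty]^{d_Z}$ such that $b(Z)=\int1\{Z\le s\}\mu(ds)$ almost surely. It is finite for functions of a finitely supported scalar instrument, and for compactly supported functions of class $C^{d_Z}$.

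**Assumption 3:** *The regressor has a mass point $x_0$. There are a closed interval $I\subset[0,1]$, a number $\eta\ge0$ and contrasts $(b_c)_{c\in I}$ such that, for each $c\in I$ and $F_X$-almost every $x\ne x_0$,*

$$\int_c^r\kappa_{b_c}(x,u)\,du\ \ge\ (r-c)^2-\eta|r-c|\qquad\text{for all }r\in I. \tag{2}$$

The main case is $\eta=0$. Roughly, away from $x_0$ the contrast $b_c$ weights ranks above $c$ positively and ranks below $c$ negatively. This cannot hold at all $x$, because $\int\kappa_b(x,u)F_X(dx)=E[b(Z)\mid U=u]=0$. The mass point absorbs the imbalance.

**Proposition 2:** *Let Assumption 1 hold with $f$ bounded.*

*(a) Under Assumption 3, every measurable $\varphi$ with ranks in $I$ satisfies*

$$\|r_\varphi-\tau\|\le C\big(\eta+Q(\varphi)^{1/4}\big)\quad\text{if }\sup_c\|b_c\|<\infty, \tag{3}$$

$$\|r_\varphi-\tau\|\le C\big(\eta+D(\varphi)^{1/2}\big)\quad\text{if }\sup_c|b_c|_V<\infty. \tag{4}$$

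*The constant does not depend on $\varphi$ or $\tau$.*

*(b) Conversely, let $x_0$ be the only mass point. Suppose that*

$$\|r-t\|^2\le C\,\big\|P[U\le r(X)\mid Z]-t\big\|$$

*for every $t\in I$ and every measurable $r$ with values in $I$. Then Assumption 3 holds with $\eta=0$ and $\sup_c\|b_c\|<\infty$.*

**Proof:** See Appendix 3.

Two contrasts can be enough. Suppose that, for $x\neq x_0$, $u\in I$ and some $c_0>0$,

$$\kappa_{b^{(1)}}(x,u)\ge c_0,\qquad \kappa_{b^{(2)}}(x,u)=\ell(u)\,\kappa_{b^{(1)}}(x,u),\qquad \ell\in C^1(I),\quad \ell'\ge c_0. \tag{5}$$

Then $b_c=2c_0^{-2}\big(b^{(2)}-\ell(c)b^{(1)}\big)$ satisfies (2) with $\eta=0$.

Condition (5) is compatible with arbitrarily severe linear ill-posedness. Take any law of $(X,U)$ with a mass point $x_0$ and with $f$ bounded above and away from zero. Put

$$h_1(x,u)=\frac{1-1\{x=x_0\}/P[X=x_0]}{f(u|x)},\qquad h_2(x,u)=u\,h_1(x,u).$$

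Both lie in $\{h\in L^2:E[h\mid U]=0\}$. Extend them to a sequence of bounded functions $h_j$ whose span is dense in that space. Give $Z\in[0,1]$ the conditional density

$$1+\sum_{j\ge1}\mu_jh_j(x,u)\cos(j\pi z),\qquad \mu_j\ne0,\quad \sum_j|\mu_j|\sup|h_j|<1.$$

Then $Z$ is independent of $U$, and $E[2\cos(j\pi Z)/\mu_j\mid X,U]=h_j$. Hence Assumption 2 holds, and (5) holds with $\ell(u)=u$, however fast the $\mu_j$ vanish.

## 4 The estimator and its confidence set

Fix an integer $m>d$ and $B>0$. Let $\Theta$ be the set of $\varphi\in C^m(\mathbb R^d)$ whose derivatives of orders $0,\dots,m$ are bounded by $B$. Let $D_T$ and $D_{s,T}$ be the sample analogues of $D$ and $D_s$ from $T$ i.i.d. observations.

Kiefer (1961) shows that there is a constant $k\ge1$, depending only on $d_Z$, with the following property. The uniform distance $K_T$ between any c.d.f. on $\mathbb R^{1+d_Z}$ and its empirical version satisfies $P[\sqrt TK_T>t]\le ke^{-t^2}$ for all $T$ and $t>0$. Put $c_\alpha=3\sqrt{\log(k/\alpha)}$.

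**Definition 1:** *The estimator $\hat\varphi$ minimizes $D_T$ over $\Theta$ to within $T^{-1/2}$. The confidence set is*

$$\hat{\mathcal C}=\{\varphi\in\Theta:D_T(\varphi)\le c_\alpha/\sqrt T\}.$$

*The separable versions $\hat\varphi_s$ and $\hat{\mathcal C}_s$ use $D_{s,T}$.*

Call a random set *honest* if it contains $g(\cdot,\tau)$ with probability at least $1-\alpha$ under every structure (1) with $g(\cdot,\tau)\in\Theta$. Call it *s-honest* if this holds under every such structure that is separable.

**Proposition 3:** *(a) For every $T$, the set $\hat{\mathcal C}$ is honest and $\hat{\mathcal C}_s$ is s-honest.*

*(b) Let Assumptions 1 and A.1 hold, and suppose that*

$$\|\varphi-\varphi_0\|\le C\big(\eta+D(\varphi)^{1/2}\big)\qquad\text{for all }\varphi\in\Theta. \tag{6}$$

*Then $\|\hat\varphi-\varphi_0\|$ and $\operatorname{diam}\hat{\mathcal C}$ are at most $C\eta+O_p(T^{-1/4})$. In the separable model the same is true with $D_s$, $\hat\varphi_s$ and $\hat{\mathcal C}_s$.*

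*(c) Under Assumptions 1, 3 and A.1, Inequality (6) holds if $\sup_c|b_c|_V<\infty$ and $I$ contains the ranks of all $\varphi\in\Theta$.*

The statistician need not know the contrasts, or whether they exist. They determine the size of the set and play no role in its validity.

**Proposition 4:** *Let Assumptions 1, A.2 and A.3 hold. For every $\gamma>0$ there is $c_0>0$ such that any honest sets $\mathcal C_T$ satisfy*

$$\liminf_{T\to\infty}P\big[\operatorname{diam}\mathcal C_T\ge c_0T^{-1/4}\big]\ge1-2\alpha-\gamma.$$

*If the model is separable with a normal error, this also holds for s-honest sets.*

**Proofs:** See Appendix 4.

When both propositions apply with $\eta=0$, the optimal exponent is exactly $1/4$, for every $d$ and every $m>d$.

## 5 Examples

Write $\phi$ and $\Phi$ for the standard normal density and c.d.f., and put $U^*=\Phi^{-1}(U)$. Throughout this section $g$ satisfies the smoothness Assumption A.2. It provides a compact interval $I\subset(0,1)$ that contains the ranks of all functions bounded by $B$.

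### 5.1 An instrument that affects only participation

**Example 1.** Let $X=S\cdot1\{V\le Z\}$, where $Z$ takes each of the values $0,1,2$ and is independent of $(S,U,V)$. The usage $S\in[0,1]^d\setminus\{0\}$ may depend on $U$. It is independent of the participation cost $V$ given $U$. Put $\pi_j(u)=P[j-1<V\le j\mid U=u]$. We require that:

- $f_{U|S}$ is bounded;
- $f_{U|S}$ and $\pi_1$ are bounded away from zero for $u\in I$;
- $\pi_2/\pi_1$ has a continuous nonvanishing derivative on $I$.

The conditions on $\pi_1,\pi_2$ hold if $(U^*,V)$ is nondegenerate normal with nonzero correlation.

Here the instrument never changes how much a participant uses, and the linearized operator has rank at most three. Our argument compares the ranks of compliers, as Vuong and Xu (2017) do for a binary treatment.

### 5.2 A first stage with a random coefficient

**Example 2.** Let $X^*=Z_1+V_1+Z_2V_2$ and $X=\min\{1,\max\{0,X^*\}\}$. The vector $(U^*,V_1,V_2)$ is centered, nondegenerate normal and independent of $Z$, with $\operatorname{Cov}(U^*,V_2)\ne0$. The instrument has a density that is positive and $C^2$ on some open set, however small.

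The outcome depends on $X$, so the mass points are corner solutions rather than censoring of the data.

### 5.3 A Gaussian example

**Example 3.** Let $Y=\bar\varphi_0(X)+U^*$, $X^*=Z+\beta U^*+\sigma\zeta$ and $X=\min\{1,\max\{0,X^*\}\}$. The variables $Z,U^*,\zeta$ are independent, $\zeta$ is standard normal, $\beta\ne0$ and $\sigma>0$. The scalar instrument has at least three support points.

With a normal instrument and $X^*$ in place of $X$, this is the design of Section 5.4 in CGS.

**Proposition 5:** *Let Assumption A.2 hold.*

*(a) Every measurable $\varphi$ with $|\varphi|\le B$ satisfies $\|\varphi-\varphi_0\|^2\le CD(\varphi)$ in Examples 1 and 2, and $\|\varphi-\varphi_0\|^2\le CD_s(\varphi)$ in Example 3. The corresponding estimators and confidence sets converge at rate $T^{-1/4}$.*

*(b) The lower bound of Proposition 4 applies in Examples 2 and 3, and in Example 1 under Assumption A.3.*

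*(c) Example 2 satisfies Assumption 2, with either $X$ or $X^*$ as regressor.*

*(d) Let $X^*$ be the regressor. There is $c_0>0$ such that any honest sets in Example 2, and any s-honest sets in Example 3, satisfy*

$$\liminf_{T\to\infty}P\big[\operatorname{diam}\mathcal C_T\ge c_0(\log T)^{-m/2}\big]\ge1-2\alpha.$$

**Proof:** See Appendix 5.

Part (a) includes global identification among measurable functions bounded by $B$. Together with part (d), it shows that corner solutions turn a logarithmic rate into a polynomial one.

### 5.4 Scope of the results

Coverage is uniform over designs, but the rate is established design by design. We do not claim a rate under completeness alone. With a finitely supported instrument, exact identification relies on the particular structure of the examples. The term $\eta$ bounds the effect of departures from the exact form of (2). The constants can be very large, for instance when the mass point is small. We do not address the computation of $\hat{\mathcal C}$.

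# Appendices

## Appendix 1: List of regularity conditions

**A.1:** The regressor takes values in $[0,1]^d$ and $\varphi_0\in\Theta$. The density $f(u|x)$ and the density of $Y$ given $X$ are bounded. We have $|g(x,u)-g(x,\tau)|\le C|u-\tau|$ for all $x$ and all $u$ in a fixed neighborhood of $\tau$.

**A.2:** We have $g(x,u)=G(x,\Phi^{-1}(u))$, where $G\in C^{m+1}(\mathbb R^d\times\mathbb R)$ and $\partial_vG\ge c_G>0$. The derivatives of $G$ of orders $0,\dots,m+1$ are bounded on $\mathbb R^d\times[-L,L]$ for every $L$. The $C^m$ norm of $\varphi_0$ is strictly less than $B$.

**A.3:** There is a bounded open cube $J$ on which $X$ has a density bounded away from zero. Given $Z=z$, the pair $(X,U^*)$ has a density $p(x,v|z)$ on $J\times\mathbb R$. Its derivatives in $(x,v)$ of orders $0,\dots,m+1$ are continuous and bounded by $Ce^{C|v|}\phi(v)$, uniformly in $z$.

Put $v_\tau=\Phi^{-1}(\tau)$. Under A.2, functions bounded by $B$ have ranks in

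$$I=[\Phi(v_\tau-2B/c_G),\ \Phi(v_\tau+2B/c_G)].$$

If $X\in[0,1]^d$ and $f$ is bounded, then A.2 implies A.1. Assumption A.3 is used only for the lower bound.

## Appendix 2: Proof of Proposition 1

In (a) and (b), it suffices to show that every subsequence has a further subsequence converging to $\varphi_0$.

**Proof of (a).** Put $r_n=r_{\varphi_n}$ and $h_n=1\{U\le r_n(X)\}$. Along a subsequence, $r_n(x_0)\to c$ and $h_n$ converges weakly in $L^2$ to some $h(X,U)\in[0,1]$. Since $D(\varphi_n)\to0$, we have $E[(h-\tau)1\{Z\le z\}]=0$ for all $z$. Thus $E[h\mid Z]=\tau$, and Assumption 2 gives $h=k(U)$ for some function $k$.

On the event $\{X=x_0\}$, we have $h_n\to1\{U\le c\}$ almost surely. This event has positive probability and $f(\cdot|x_0)>0$, so $k(u)=1\{u\le c\}$ for almost every $u$. From $E[h]=\tau$ we get $c=\tau$.

Both $h_n$ and $h$ are indicators, so

$$E\Big|\int_\tau^{r_n(X)}f(u|X)\,du\Big|=E|h_n-h|=E[h_n]+E[h]-2E[h_nh]\to0.$$

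Since $f>0$, we have $r_n(X)\to\tau$ almost surely along a further subsequence. Then $\varphi_n(X)=g(X,r_n(X))$ eventually, and this converges to $\varphi_0(X)$. ∎

**Proof of (b).** Put $\epsilon=e(U)$, $a_n=\varphi_n(x_0)-\varphi_0(x_0)$ and $\Delta_n=\varphi_n-\varphi_0-a_n$. Then $|\Delta_n|\le M$ for some $M$. By a diagonal argument, we may assume that $a_n\to a$ and that $\Delta_n^k$ converges weakly in $L^2(F_X)$ to some $m_k$ for every $k\ge1$. We have $|m_k|\le M^k$. Because $x_0$ is a mass point, $m_k(x_0)=0$.

Fix $z$ and consider the signed measure with distribution function

$$y\mapsto\operatorname{Cov}(1\{\epsilon-\Delta_n(X)\le y\},1\{Z\le z\}).$$

This function tends to zero uniformly. The variation of the measure is dominated by the law of $\epsilon-\Delta_n(X)$, and these laws are tight. Hence its Fourier transform tends to zero pointwise. Expanding $e^{-i\xi\Delta_n}$ in a power series and passing to the limit gives

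$$\sum_{k\ge1}\frac{(-i\xi)^k}{k!}\operatorname{Cov}\big(e^{i\xi\epsilon}m_k(X),1\{Z\le z\}\big)=0\qquad\text{for all }\xi,z.$$

The term $k=0$ is absent because $\epsilon$ is independent of $Z$.

Divide by $\xi$ and let $\xi\to0$. We find that $E[m_1(X)\mid Z]$ is constant. By completeness $m_1$ is constant, and $m_1(x_0)=0$ gives $m_1=0$. Now divide by $\xi^2$ and repeat the argument to get $m_2=0$. Therefore $\|\Delta_n\|^2\to E[m_2(X)]=0$.

Finally, $D(\varphi_n)\to0$ gives $P[\epsilon\le a_n+\Delta_n(X)]\to\tau$, so $P[\epsilon\le a]=\tau$. The function $e$ is continuous and strictly increasing with $e(\tau)=0$. Hence $a=0$. ∎

**Lemma A.1:** *Suppose that the Borel set $S$ contains no mass point. There are measurable $s_n:S\to\{-1,1\}$ such that $\int_Ss_n\,d\mu\to0$ for every finite signed measure $\mu\ll F_X$.*

**Proof.** We may assume $F_X(S)>0$. The normalized restriction of $F_X$ to $S$ is atomless, so it carries a uniform variable. The binary digits of that variable give orthonormal signs $s_n$. Bessel's inequality proves the claim when $d\mu/dF_X\in L^2$. Approximation in $L^1$ extends it to all $\mu$. ∎

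**Proof of (c).** Take $S=\mathbb R^d$ and $\varphi_n(x)=g(x,\tau+\varepsilon s_n(x))$. Then

$$P[Y\le\varphi_n(X)\mid Z]=\tau+\tfrac12E\big[s_n(X)1\{\tau-\varepsilon<U\le\tau+\varepsilon\}\mid Z\big].$$

By Assumption 1 and Lemma A.1, the last term tends to zero almost surely. It is bounded, so $Q(\varphi_n)\to0$.

In the separable model, the same argument shows that, for almost every $z$ and all $y$,

$$P[Y-\varphi_n(X)\le y\mid Z=z]\to\tfrac12P[\epsilon\le y+e(\tau+\varepsilon)]+\tfrac12P[\epsilon\le y+e(\tau-\varepsilon)].$$

The limit is a continuous c.d.f. that does not depend on $z$, so the convergence is uniform in $y$. Dominated convergence gives $Q_s(\varphi_n)\to0$. ∎

## Appendix 3: Proof of Proposition 2

Let $b$ be a contrast and let $r$ be measurable with $r(x_0)=c$. Since $U$ is independent of $Z$, we have $E[b(Z)1\{U\le c\}]=0$. Hence, for any constant $t$,

$$E\big[b(Z)(1\{U\le r(X)\}-t)\big]=\int_{x\ne x_0}\int_c^{r(x)}\kappa_b(x,u)\,du\,F_X(dx). \tag{7}$$

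**Proof of (a).** Apply (7) with $r=r_\varphi$, $c=r_\varphi(x_0)$, $b=b_c$ and $t=\tau$. By (2),

$$\|r-c\|^2-\eta\|r-c\|\le R,\qquad R:=\min\{\|b_c\|Q(\varphi)^{1/2},\ |b_c|_VD(\varphi)\},$$

where the second entry is omitted if $|b_c|_V=\infty$. Thus $\|r-c\|\le\eta+R^{1/2}$. Letting $z\to\infty$ in the definition of $D$ gives $|P[U\le r(X)]-\tau|\le D(\varphi)$. Therefore

$$|c-\tau|\le\big|P[U\le c]-P[U\le r(X)]\big|+D(\varphi)\le(\sup f)\|r-c\|+D(\varphi).$$

Since $D\le D^{1/2}\le Q^{1/4}$, both (3) and (4) follow. ∎

**Proof of (b).** Fix $c\in I$. Let $\mathcal R$ be the set of measurable $r$ with values in $I$ and $r(x_0)=c$. For $r\in\mathcal R$, put $t=P[U\le r(X)]\in I$ and $a(r)=P[U\le r(X)\mid Z]-t$. We have $P[X=x_0](c-t)^2\le\|r-t\|^2$. The hypothesis therefore gives

$$\|r-c\|^2\le C_1\|a(r)\|, \tag{8}$$

with $C_1$ independent of $c$.

Let $\mathcal K$ be the closure of $\{(a(r),\|r-c\|^2):r\in\mathcal R\}$ in $L^2(F_Z)\times\mathbb R$. Take $s_n$ from Lemma A.1 with $S=\mathbb R^d\setminus\{x_0\}$. Given $r,r'\in\mathcal R$, define $r_n\in\mathcal R$ to equal $r$ where $s_n=1$ and $r'$ where $s_n=-1$. As in the proof of Proposition 1(c), the pair attached to $r_n$ converges to the midpoint of the pairs attached to $r$ and $r'$. So $\mathcal K$ is convex.

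Consider $E[ba]-w$ for $(a,w)\in\mathcal K$ and contrasts with $\|b\|\le C_1$. These contrasts form a weakly compact convex set, and the function is affine and continuous in each argument. Sion's (1958) minimax theorem and (8) give

$$\max_b\inf_{\mathcal K}\big(E[ba]-w\big)=\inf_{\mathcal K}\big(C_1\|a\|-w\big)\ge0.$$

Let $b_c$ attain the maximum. With $b=b_c$, the right side of (7) is at least $\|r-c\|^2$ for every $r\in\mathcal R$.

Take $r$ equal to a rational $\rho\in I$ on an arbitrary Borel set not containing $x_0$, and equal to $c$ elsewhere. This gives $\int_c^\rho\kappa_{b_c}(x,u)\,du\ge(\rho-c)^2$ for almost every $x\neq x_0$. Continuity in $\rho$ completes the proof. ∎

## Appendix 4: Proofs of Propositions 3 and 4

### A.4.1 Coverage and rate

Let $K_T(\varphi)$ be the uniform distance between the empirical and population c.d.f.s of $(Y-\varphi(X),Z)$. The definitions give

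$$|D_T(\varphi)-D(\varphi)|\le3K_T(\varphi),\qquad |D_{s,T}(\varphi)-D_s(\varphi)|\le3K_T(\varphi). \tag{9}$$

The relevant population criterion vanishes at the true curve. Kiefer's inequality then proves Proposition 3(a).

For (b), we use two results from van der Vaart and Wellner (1996). By their Theorem 2.7.1, $\Theta$ has a uniform $\delta$-net $(\varphi_i)$ on $[0,1]^d$ of log-cardinality at most $C\delta^{-d/m}$. By their Theorem 2.14.2, a bounded class with a finite $L^2$ bracketing entropy integral has uniform sampling error $O_p(T^{-1/2})$.

For each $i$, choose $O(1/\delta)$ points $y_k$, including $\pm\infty$, that split the law of $Y-\varphi_i(X)$ into cells of mass at most $\delta$. If $|\varphi-\varphi_i|\le\delta$ and $y_k\le y\le y_{k+1}$, then

$$1\{Y-\varphi_i(X)\le y_k-\delta\}\le1\{Y-\varphi(X)\le y\}\le1\{Y-\varphi_i(X)\le y_{k+1}+\delta\}.$$

By A.1, this bracket has $L^2$ size $O(\delta^{1/2})$. The indicators $1\{Z\le z\}$ need $O(\delta^{-d_Z})$ brackets of that size. The class of products thus has bracketing entropy $O(\varepsilon^{-2d/m})$ at scale $\varepsilon$. Its square root is integrable because $m>d$. Hence $\sup_{\Theta}K_T(\varphi)=O_p(T^{-1/2})$.

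By (9), both $D(\hat\varphi)$ and $\sup_{\hat{\mathcal C}}D$ are $O_p(T^{-1/2})$. Inequality (6) gives (b). The separable case is identical.

For (c), note that $|\varphi-\varphi_0|\le C|r_\varphi-\tau|$ whenever $|\varphi|\le B$. This follows from A.1 where $r_\varphi$ is near $\tau$, and from $|\varphi-\varphi_0|\le2B$ elsewhere. Now apply (4). The argument covers every measurable $\varphi$ with $|\varphi|\le B$ and ranks in $I$. ∎

### A.4.2 Lower bound

**Lemma A.2:** *Let A.2 hold. Take $\Delta\in C^m(\mathbb R^d)$, and suppose that $U'=U^*-\Delta(X)$ has density $p_\Delta(v|z)$ given $Z=z$. Let $p_0$ be a positive continuous density with $\tau$-quantile $v'$. Put*

$$\delta=\Delta+v'-v_\tau,\qquad \mathcal I=E\int\frac{(p_\Delta(v|Z)-p_0(v))^2}{p_0(v)}\,dv.$$

*There is $\theta_0>0$, depending only on $G$, $\tau$ and $\Theta$, such that if $\|\delta\|_{C^m}\le\theta_0$, every honest set satisfies*

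$$P[\operatorname{diam}\mathcal C_T\ge c_G\|\delta\|]\ge1-2\alpha-(T\mathcal I/2)^{1/2}.$$

*If the model is separable with a normal error, this holds for s-honest sets.*

**Proof.** Define a second structure as follows. Keep the law of $Z$, and draw $U'$ from $p_0$ independently of $Z$. Keep the law of $X$ given $(U',Z)$, and set $Y=G(X,U'+\Delta(X))$. After transforming $U'$ to a uniform variable, this structure satisfies (1). It is separable if the original one is separable with a normal error.

Its quantile curve is $\varphi'(x)=G(x,v_\tau+\delta(x))$, so

$$\varphi'-\varphi_0=\delta\int_0^1\partial_vG(\cdot,v_\tau+s\delta)\,ds.$$

By A.2, $|\varphi'-\varphi_0|\ge c_G|\delta|$. Also $\|\varphi'-\varphi_0\|_{C^m}\le C\|\delta\|_{C^m}$ when $\|\delta\|_{C^m}\le1$. Hence $\varphi'\in\Theta$ if $\theta_0$ is small.

Only the law of $U'$ given $Z$ has changed. The Kullback–Leibler divergence of the original law relative to the new one is therefore at most $\mathcal I$. By Pinsker's inequality, the laws of the two samples are within $(T\mathcal I/2)^{1/2}$ in total variation. Under the original law, $\mathcal C_T$ thus contains both $\varphi_0$ and $\varphi'$ with at least the stated probability. ∎

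**Proof of Proposition 4.** Take a nonzero $\chi\in C_c^\infty(J)$ with $|\chi|\le1$, and put

$$\Delta(x)=\varepsilon\chi(x)\sin(Kx_1),\qquad K=(\theta/\varepsilon)^{1/m},\qquad p_0=\phi.$$

Then $\delta=\Delta$. For a small fixed $\theta$ and all small $\varepsilon$, we have $\|\Delta\|_{C^m}\le\theta_0$ and $\|\Delta\|\ge\varepsilon/C$. Moreover,

$$p_\Delta(v|z)-\phi(v)=\int_J\big[p(x,v+\Delta(x)|z)-p(x,v|z)\big]dx.$$

Expand the integrand to first order in $\Delta$, and integrate the linear term by parts $m$ times in $x_1$. By A.3,

$$|p_\Delta(v|z)-\phi(v)|\le C(\varepsilon K^{-m}+\varepsilon^2)e^{C|v|}\phi(v)\le C\varepsilon^2e^{C|v|}\phi(v).$$

So $\mathcal I\le C\varepsilon^4$. Take $\varepsilon=aT^{-1/4}$ with $a$ small and apply Lemma A.2. ∎

## Appendix 5: Proof of Proposition 5

### A.5.1 Part (a) in Example 1

For $j=1,2$, put

$$b^{(j)}=\frac{1\{Z=j\}}{P[Z=j]}-\frac{1\{Z=j-1\}}{P[Z=j-1]}.$$

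If $h$ is bounded and $h(0,\cdot)=0$, conditional independence gives $E[b^{(j)}h(X,U)]=E[\pi_j(U)h(S,U)]$. Away from zero, $F_X(dx)=\bar\pi(x)F_S(dx)$ with $\bar\pi(x)=P[V\le Z\mid S=x]\le1$. Hence

$$\kappa_{b^{(j)}}(x,u)=\pi_j(u)f_{U|S}(u|x)/\bar\pi(x),\qquad x\ne0.$$

This is (5) with $\ell=\pi_2/\pi_1$, after changing the sign of $b^{(2)}$ if necessary.

Zero is a mass point because $P[V>0,Z=0]>0$. Also $\bar\pi(x)\ge P[Z=1]\int_I\pi_1(u)f_{U|S}(u|x)\,du$ is bounded away from zero, so $f$ is bounded. Assumption 1 holds because $Z$ is discrete. The result follows from Proposition 2 and Section A.4.1.

It remains to check the normal case mentioned in the example. There $(\log(\pi_2/\pi_1))'$, taken with respect to $v=\Phi^{-1}(u)$, is a nonzero multiple of

$$E[V\mid 1<V\le2,U^*=v]-E[V\mid0<V\le1,U^*=v]>0.\qquad∎$$

### A.5.2 Part (a) in Example 2, and part (b)

Put $\rho_j=\operatorname{Cov}(U^*,V_j)$, $\beta(z_2)=\rho_1+\rho_2z_2$ and $\sigma^2(z_2)=\operatorname{Var}(V_1+z_2V_2\mid U^*)$. Given $Z=z$, the density of $(X^*,U^*)$ is

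$$p(x,v|z)=\phi(v)\,\sigma^{-1}\phi(w),\qquad w=(x-z_1-\beta v)/\sigma. \tag{10}$$

By nondegeneracy, $1/\sigma$ and $\beta/\sigma$ are bounded in $z$. Formula (10) also describes Example 3, with $z_1=z$ and constant $\beta,\sigma$.

In both examples, the density of $X^*$ is continuous, positive and bounded, and its density given $U$ is bounded. Thus $f$ is bounded, and Assumptions 1 and A.1 hold. Differentiating (10) gives A.3 with $J=(0,1)$. This proves part (b).

We now construct the contrasts for Example 2. Write $\partial_j=\partial/\partial z_j$, and let $H_n$ be the monic Hermite polynomials. From (10),

$$\partial_1^np=\sigma^{-n}H_n(w)p,\qquad \mathcal Lp=v\,\partial_1p,\qquad\text{where }\mathcal L=\rho_2^{-1}\big(\partial_2-\tfrac12(\sigma^2)'\partial_1^2\big).$$

Let $\chi$ be a smooth probability density with compact support in the open set where $f_Z$ is positive and $C^2$. Choose $L$ such that $w\ge-L$ whenever $x\ge0$, $\Phi(v)\in I$ and $z\in\operatorname{supp}\chi$.

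Polynomials are dense in $L^2((1+|w|)\phi(w)dw)$. Approximating $1\{w<-L\}$ yields a polynomial $q$ with $\int(w+L)q^2\phi\,dw<0$. For a suitable $A>0$, the polynomial $R(w)=1+A(w+L)q(w)^2$ has Gaussian mean zero. Therefore $R=\sum_{n=1}^Na_nH_n$, and $R\ge1$ on $[-L,\infty)$.

The operator $\mathcal P=\sum_{n=1}^Na_n\sigma^n\partial_1^{n-1}$ satisfies

$$\mathcal P\partial_1p=R(w)p,\qquad\mathcal P\mathcal Lp=vR(w)p.$$

With $\dagger$ denoting the formal adjoint, put

$$b^{(1)}=(\mathcal P\partial_1)^\dagger\chi/f_Z,\qquad b^{(2)}=(\mathcal P\mathcal L)^\dagger\chi/f_Z.$$

Both functions are $C^2$ with compact support. Both have mean zero, since the two operators annihilate constants. Integration by parts gives

$$\int b^{(j)}(z)f_Z(z)p(x,v|z)\,dz=v^{j-1}\int\chi(z)R(w)p(x,v|z)\,dz.$$

For $\Phi(v)\in I$, the integral on the right is positive for all $x\ge0$ and bounded away from zero for $x\in[0,2]$. Since $X^*$ has a bounded density, (5) holds on $(0,1)$ with $x_0=0$ and $\ell=\Phi^{-1}$. Integrating over $x\ge1$ shows that it also holds at the mass point $1$. Proposition 2 and Section A.4.1 conclude. ∎

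### A.5.3 Part (a) in Example 3

Put $a=\varphi(0)-\varphi_0(0)$ and $\Delta=\varphi-\varphi_0-a$, so that $\Delta(0)=0$ and $|\Delta|\le4B$. The variable $W=U^*-\Delta(X)$ differs from $Y-\varphi(X)$ by a constant. With $\phi_\sigma$ the $N(0,\sigma^2)$ density,

$$H(y,z):=P[W\le y\mid Z=z]-\Phi(y)=\int_0^\infty\!\!\int_0^{\Delta(x\wedge1)}\phi(y+t)\,\phi_\sigma(x-z-\beta(y+t))\,dt\,dx. \tag{11}$$

Choose bounded intervals $J_1<J_2<J_3$, open on the left and closed on the right, with positive probability and at positive distance from each other. For $z_j\in J_j$, put $y_j=y_0+z_j/\beta$, where $y_0$ is fixed below. With indices taken modulo 3, define

$$\Psi(z_1,z_2,z_3)=\sum_{j=1}^3\frac{H(y_j,z_{j+1})-H(y_j,z_{j+2})}{\phi(y_j)}.$$

*Upper bound.* Draw the $z_j$ independently from the laws of $Z$ given $Z\in J_j$. Given $z_j$, the $j$-th numerator has mean

$$P[W\le y_j\mid Z\in J_{j+1}]-P[W\le y_j\mid Z\in J_{j+2}],$$

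which is at most $CD_s(\varphi)$ in absolute value. Hence $|E\Psi|\le CD_s(\varphi)$.

*Lower bound.* Put

$$\lambda_j=e^{-tz_j/\beta},\qquad n_j=\phi_\sigma\big(x-\beta(y_0+t)-z_1-z_2-z_3+z_j\big).$$

Substituting (11) and collecting terms gives

$$\Psi=\int_0^\infty\!\!\int_0^{\Delta(x\wedge1)}e^{-ty_0-t^2/2}\big[n_1(\lambda_2-\lambda_3)+n_2(\lambda_3-\lambda_1)+n_3(\lambda_1-\lambda_2)\big]\,dt\,dx.$$

By the mean value theorem, there are positive constants $c_1,C_1$, independent of $y_0$, such that for $0<|t|\le4B$,

$$\beta(\lambda_2-\lambda_3)/t\ge c_1,\qquad|\beta(\lambda_j-\lambda_k)/t|\le C_1.$$

As $-\beta y_0\to\infty$, the ratios $n_2/n_1$ and $n_3/n_1$ tend to zero, uniformly over $x\ge0$, $|t|\le4B$ and $z_j\in J_j$. Fix $y_0$ so that both are at most $c_1/(4C_1)$. Then $\beta/t$ times the square bracket is at least $c_1n_1/2$.

The inner integral in $\beta\Psi$ is therefore nonnegative for all $x\ge0$. For $x\in[0,2]$ it is at least $\Delta(x\wedge1)^2/C$. Hence

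$$\beta\Psi\ge C^{-1}\Big(\int_0^1\Delta(x)^2dx+\Delta(1)^2\Big)\ge C^{-1}\|\Delta\|^2.$$

The two bounds give $\|\Delta\|^2\le CD_s(\varphi)$.

Finally, $U^*$ has a bounded density given $X$, so $|\Phi(v_\tau+a)-\tau|\le D(\varphi)+C\|\Delta\|$. Since $|a|\le2B$, this gives $|a|\le CD_s(\varphi)^{1/2}$. The stability bound follows, and Proposition 3(b) gives the rate. ∎

### A.5.4 Part (c)

Positivity of $f$ follows from (10). Since $X$ is a function of $X^*$, it suffices to treat $X^*$. Let $h$ be bounded with $E[h(X^*,U^*)\mid Z]$ constant. By (10), the conditional mean is real analytic in $z\in\mathbb R^2$. It is constant almost everywhere on an open set, hence everywhere.

Let $\mathcal S_0$ be the set of Schwartz functions whose Fourier transform has compact support not containing zero. Every $a\in\mathcal S_0$ can be written as $\tilde a*\phi_\sigma$ with $\tilde a\in\mathcal S_0$, and $\int\tilde a=0$. Integrate the conditional mean against $\tilde a(z_1)$. Since $\rho_2\ne0$, we obtain

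$$E\int a(x-\beta U^*)h(x,U^*)\,dx=0\qquad\text{for all }a\in\mathcal S_0,\ \beta\in\mathbb R. \tag{12}$$

Fix $a\in\mathcal S_0$ and a Schwartz function $\psi$. Define $a_\beta\in\mathcal S_0$ through

$$\hat a_\beta(\omega)=\hat a(\omega)\,|\omega|\,\hat\psi(-\omega\beta)/(2\pi).$$

This is a Schwartz function of $(\omega,\beta)$, so $\iint|a_\beta(x)|\,dx\,d\beta<\infty$. Fourier inversion gives $\int a_\beta(x-\beta v)\,d\beta=a(x)\psi(v)$. Applying (12) to $a_\beta$ and integrating over $\beta$ yields

$$\int a(x)\,E[\psi(U^*)h(x,U^*)]\,dx=0\qquad\text{for all }a\in\mathcal S_0.$$

The bounded function $x\mapsto E[\psi(U^*)h(x,U^*)]$ thus has a Fourier transform supported at zero. It is therefore constant almost everywhere. Letting $\psi$ run through a countable set dense in $L^2(\phi)$ shows that $h(x,v)$ is almost everywhere a function of $v$. ∎

### A.5.5 Part (d)

Take $\Delta(x)=\varepsilon\sin(Kx)$ on the whole line, with $\varepsilon=\theta K^{-m}$. Put

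$$p_0(v)=\frac1{2\pi}\int_0^{2\pi}\phi(v+\varepsilon\sin s)\,ds,\qquad F(x,s)=p(x,v+\varepsilon\sin s\,|\,z).$$

Then $p_\Delta(v|z)=\int F(x,Kx)\,dx$. The function $F$ is smooth and periodic in $s$, with derivatives that have Gaussian decay in $x$. Its Fourier series in $s$ can therefore be integrated term by term:

$$p_\Delta(v|z)=\sum_{j\in\mathbb Z}\frac1{2\pi}\int_0^{2\pi}e^{-ijs}\int F(x,s)e^{ijKx}\,dx\,ds.$$

By (10), the inner integral has modulus $\phi(v+\varepsilon\sin s)e^{-\sigma^2j^2K^2/2}$. The term $j=0$ equals $p_0(v)$. With $\sigma_0=\inf_z\sigma>0$ and $K\ge1$, it follows that

$$|p_\Delta(v|z)-p_0(v)|\le Cp_0(v)e^{-\sigma_0^2K^2/2},\qquad\text{so}\qquad\mathcal I\le Ce^{-\sigma_0^2K^2}.$$

Choose $K^2=2\sigma_0^{-2}\log T$. Then $T\mathcal I\to0$.

The $\tau$-quantile of $p_0$ is within $\varepsilon$ of $v_\tau$. Hence $\|\delta\|_{C^m}\le\theta_0$ for a small fixed $\theta$. Since $X^*$ has a density, $\operatorname{Var}(\sin KX^*)\to1/2$, so $\|\delta\|\ge\varepsilon/2$ for large $T$. Lemma A.2 gives the result. ∎
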